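# The Sample Complexity of Learning to Link

Claude

*Autonomous unpublished manuscript*

## Abstract

A linkage algorithm depends on two choices: how to measure distances between points, and how to extend those distances to clusters. Balcan, Dick, and Lang proposed learning both from sample instances, as convex combinations of $L$ metrics and $L'$ 2-point-based merge functions. They showed that $\tilde O((L+L')^2L'/\epsilon^2)$ instances suffice. We determine the optimal bound. For instances with at most $n$ points, the worst-case sample complexity is
$$\Theta\left(\frac{(L+L')\min\{L'\log n,\ n\}+\log(1/\delta)}{\epsilon^2}\right).$$
The lower bound holds for every learner, with Euclidean base metrics and two target clusters. We also give tight bounds for standard choices of merge functions, including average linkage. Finally, we show that when the distances have densities bounded by $\kappa$, the factor $\min\{L'\log n,n\}$ can be replaced by $\log(nL\kappa)$ for a class that includes all of these standard choices. This too is optimal in general.

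## 1 Introduction

**Overview.** Linkage algorithms build a hierarchy by repeatedly joining the two nearest clusters. The right meaning of "nearest" depends on the application, so it is natural to learn it from past instances whose correct clusterings are known. Balcan, Dick, and Lang (2020) study a family of algorithms that mixes $L$ base metrics and $L'$ base merge functions. Their main theorem states that $O((V+\log\frac1\delta)/\epsilon^2)$ instances suffice to estimate the expected loss of every member to within $\epsilon$, where
$$V=(L+L')^2\bigl(\log(L+L')+L'\log n\bigr).$$
Each training example is a whole labeled dataset, so the size of $V$ matters. The family has fewer than $L+L'$ parameters, yet the bound is cubic. This paper finds the correct value.

**Our Results.** Our first contribution is to show that the optimal value is
$$V=\Theta\bigl((L+L')\min\{L'\log n,n\}\bigr)$$
for all $L$ and $L'$ with $L+L'\ge3$ and all $n\ge 48$. This saves a factor of at least $L+L'$, and only the constant can be improved further.

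Most of the work is in the lower bound, which shows that the sample complexity really is superlinear in the number of parameters. We build instances on which the algorithm reads off the digits of one parameter, one merge at a time. A growing cluster records the digits found so far, and the merge functions subtract them from the parameter to expose the next one. When $L'\le n^{0.99}$, it is enough to use the $L'$ largest distances between two clusters as the merge functions.

The same construction settles the three families used in the experiments of Balcan, Dick, and Lang, for any number of metrics. Complete linkage and mixtures of single and complete linkage have $V=\Theta(L\log n)$. Mixtures of average and complete linkage have $V=\Theta(Ln)$.

Our second contribution is a bound for noisy distances that lies below these worst-case limits. Suppose that each base distance has conditional density at most $\kappa$, and that the merge functions see only the distance matrix. Then $V=O((L+L')\log(nL\kappa))$. This is nearly linear in the number of parameters, and for average linkage it improves the dependence on $n$ exponentially. For the families above we determine the smoothed sample complexity up to constants whenever $\kappa\ge(nL)^{24}$.

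**Related work.** The learning model is due to Gupta and Roughgarden (2017). Balcan et al. (2017) applied it to one-parameter linkage families with a fixed metric. They proved pseudo-dimension bounds of $\Theta(\log n)$ for mixtures of single and complete linkage and $\Theta(n)$ for power-mean linkage. To our knowledge, their $\Omega(\log n)$ is the best previous lower bound for the family studied here.

The theorem of Balcan, Dick, and Lang rests on a general result of Balcan et al. (2021). One can instead combine their structural lemma with the method of Goldberg and Jerrum (1995), as refined by Bartlett, Indyk, and Wagner (2022). This gives $V=O((L+L')L'\log n)$, so we regard that branch of our upper bound as implicit in the literature. Our additions are the cap at $n$, the matching lower bounds, the tight bounds for specific families, and the smoothed bounds. Counting sign patterns in stages and extracting the bits of a parameter are both ideas from the study of neural networks (Bartlett, Maiorov, and Meir, 1998).

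Balcan, Nguyen, and Sharma (2024) give upper bounds for power-mean families with several metrics. Balcan, Seiler, and Sharma (2024) study the running time of learning with several parameters. Le, Nguyen, and Nguyen (2026) and Nguyen and Nguyen (2026) prove lower bounds for general classes of tuning problems, using purpose-built objectives. Mixtures of order statistics are known as ordered weighted averaging linkages; see Gagolewski et al. (2023).

The closest recent work is by Sharma (2026), on the single exponent of power-mean linkage. He proves NP-hardness with a construction in which growing clusters record bits. He also bounds the expected number of distinct trees under independent random distances. Our proof of Lemma 7 uses his device of running the algorithm with one merge forbidden. Using noise to spread out discontinuities is the idea behind dispersion (Balcan, Dick, and Vitercik, 2018), which Balcan, Dick, and Pegden (2020) applied to linkage.

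## 2 Learning Linkage Algorithms

We use the model of Balcan, Dick, and Lang. An instance is a list $S$ of at most $n$ points from a domain $\mathcal X$, together with a target partition $\mathcal Y=(C_1,\dots,C_k)$ of $S$. The Hamming loss of a binary cluster tree $T$ is
$$\ell(T,\mathcal Y)=\min_{P_1,\dots,P_k}\frac1{|S|}\sum_{i=1}^k|C_i\setminus P_i|,$$
where the minimum ranges over all prunings of $T$ into $k$ subtrees, in any order. Our upper bounds hold for every loss with values in $[0,1]$. Logarithms are natural unless marked, and we make the usual measurability assumptions.

A merge function $D(A,B;d)$ assigns a distance to two disjoint clusters, given a metric $d$. Fix metrics $d_1,\dots,d_L$ and merge functions $D_1,\dots,D_{L'}$. For probability vectors $\alpha\in\Delta_{L'}$ and $\beta\in\Delta_L$, put $D_\alpha=\sum_i\alpha_iD_i$ and $d_\beta=\sum_j\beta_jd_j$. We write $\mathcal A_{\alpha,\beta}(S)$ for the output of Algorithm 1.

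> **Algorithm 1 (Linkage).** Start with the points of $S$ as singleton clusters. While at least two clusters remain, merge a pair $A,B$ that minimizes $D_\alpha(A,B;d_\beta)$. Break ties by a fixed order on pairs of sets of list positions. Return the tree of merges.

The *ordering* that $d$ induces on a set of pairs records all comparisons between their distances, including ties.

**Definition 1.** A merge function $D$ is *order-linear* if, for all $A,B$ and each ordering of $A\times B$, there is a probability vector $\lambda$ on $A\times B$ such that $D(A,B;d)=\sum_{a,b}\lambda_{ab}\,d(a,b)$ for every $d$ inducing that ordering. It is *2-point-based* if $\lambda$ can always be concentrated on one pair.

The second notion is equivalent to the one of Balcan, Dick, and Lang. It includes single linkage $D_{\min}$ and complete linkage $D_{\max}$. It also includes $D^{(i)}$, which returns the $i$th largest of the $|A||B|$ distances, or the smallest if $|A||B|<i$. Average linkage $D_{\rm avg}$ is order-linear, and so is any convex combination of order-linear functions.

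A *learner* receives $N$ labeled instances drawn i.i.d. from a distribution $\mathcal D$. It outputs, possibly at random, any rule that maps point sets to trees. It *succeeds* on $\mathcal D$ if, with probability at least $1-\delta$, the expected loss of this rule is at most $\inf_{\alpha,\beta}\mathbb E\,\ell(\mathcal A_{\alpha,\beta}(S),\mathcal Y)+\epsilon$.

**Theorem 1.** *Let $\Lambda=\min\{L'\log n,n\}$ and*
$$N^*=\frac{(L+L')\Lambda+\log(1/\delta)}{\epsilon^2}.$$

*(a) Take any metrics, any 2-point-based merge functions, and any distribution $\mathcal D$ on instances with at most $n$ points. Then $N=O(N^*)$ samples suffice to ensure that, with probability at least $1-\delta$,*
$$\sup_{\alpha,\beta}\left|\frac1N\sum_{i=1}^N\ell(\mathcal A_{\alpha,\beta}(S_i),\mathcal Y_i)-\mathbb E_{\mathcal D}\,\ell(\mathcal A_{\alpha,\beta}(S),\mathcal Y)\right|\le\epsilon. \tag{1}$$

*(b) Let $L+L'\ge3$ and $n\ge48$. There are $L$ Euclidean metrics and $L'$ 2-point-based merge functions with the following property. For all $\epsilon,\delta\le1/100$, a learner that succeeds on every distribution over instances with at most $n$ points and two target clusters needs $\Omega(N^*)$ samples.*

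All implied constants are absolute. When $L+L'=2$ the family contains only one algorithm. If (1) holds with accuracy $\epsilon/2$, then minimizing the empirical loss succeeds. So part (b) is also a lower bound for (1).

**Theorem 2.** *For each list of merge functions below, both parts of Theorem 1 hold for that list with the stated value of $\Lambda$.*

| Merge functions | $\Lambda$ |
|---|---|
| $(D_{\max})$ or $(D_{\max},D_{\min})$ | $\log n$ |
| $(D^{(1)},\dots,D^{(L')})$ with $L'\le n$ | $L'\log(en/L')$ |
| $(D_{\rm avg})$ or $(D_{\rm avg},D_{\max})$ | $n$ |

The rest of this section treats the upper bounds, with full proofs in Appendix A. The key step is to count the formulas for merge distances only after the ordering of point pairs has been fixed.

For an instance $S$, a *region* is a maximal set of parameters $(\alpha,\beta)$ on which $d_\beta$ induces a single ordering of the pairs of points of $S$. We say that the family has *$K$ formulas* if, for every $S$ and every region, there is a set of at most $K$ polynomials of degree at most two such that each function $(\alpha,\beta)\mapsto D_\alpha(A,B;d_\beta)$ agrees on the region with one of them. Let $\mathcal L$ be the class of functions $(S,\mathcal Y)\mapsto\ell(\mathcal A_{\alpha,\beta}(S),\mathcal Y)$.

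**Lemma 1.** *If the family has $K$ formulas, then $\operatorname{Pdim}(\mathcal L)=O((L+L')\log(nK))$.*

*Proof sketch.* Cut the parameter space by the hyperplanes on which two point distances agree. Then cut each cell separately by the differences of its own formulas. The output is constant on each resulting piece, and the two counts multiply. ∎

**Lemma 2.** *One can take $K=3^n$ for order-linear merge functions and $K=n^{2L'}$ for 2-point-based ones. For $(D^{(1)},\dots,D^{(L')})$ with $L'\le n$, one can take $K=(en/L')^{2L'}$.*

**Extensions.** The lemmas give the upper bound with $\Lambda=n$ for every list of order-linear merge functions. By Theorem 1(b), this is optimal for that class when $L'\ge n/\log n$.

## 3 Matching Lower Bounds

In this section we construct many instances whose top-level splits can be set independently by the parameters. Full proofs are in Appendix B.

Let $s=\lfloor n/6\rfloor\ge8$. Each instance consists of a *core* $X$ of size $s$, two *poles* $Y_0,Y_1$ of size $2s$ each, and a *gadget* $G$ of size at most $s$.

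**Definition 2.** Instances $S_1,\dots,S_M$ of this form are *controlled* if for every $\sigma\in\{0,1\}^M$ there is one parameter pair $(\alpha,\beta)$ such that, for every $v$, the root of $\mathcal A_{\alpha,\beta}(S_v)$ separates $X\cup Y_{\sigma_v}$ from $Y_{1-\sigma_v}$.

**Lemma 3.** *If $M$ instances are controlled and $\epsilon,\delta\le1/100$, then a learner that succeeds on all distributions over two-cluster labelings of these instances needs $\Omega((M+\log\frac1\delta)/\epsilon^2)$ samples.*

**Storing the bits.** Fix a power of two $m\ge2$ and a number of *rounds* $R$ with $2mR\le s$. Fix also $1\le R_0\le R$; we take $R_0=R$ until Section 4. A *slot* holds a number
$$\theta=\sum_{t=1}^{R_0}\theta[t]\,m^{-t}+\tfrac12m^{-R_0}\in(0,1),\qquad\theta[t]\in\{0,\dots,m-1\}.$$
There are $L-1$ *metric slots* $\theta_1,\dots,\theta_{L-1}$. We store them as $\beta_j=\theta_j/L$ and give the remaining mass to $\beta_L$. There are also $J$ *merge slots* $\theta'_1,\dots,\theta'_J$, which will be stored in $\alpha$.

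We build one instance $S_v$ for each choice of a slot, a digit position $\tau\le R_0$, and a bit position $h\le\log_2m$. Thus
$$M=(L-1+J)\,R_0\log_2m. \tag{2}$$
Given $\sigma$, we fill the slots so that bit $h$ of digit $\tau$ of the chosen slot is $\sigma_v$.

Now fix $v$, and let $\theta$ denote the content of its slot. Put $\mu=L\beta_j$ if this is metric slot $j$, and $\mu=0$ otherwise. Put $\chi_j=1$ if it is merge slot $j$, and $\chi_j=0$ otherwise. Then $\theta=\mu+\sum_j\chi_j\theta'_j$.

**The instances.** The gadget contains a *candidate* $u_{t,y}$ and its *partner* $\bar u_{t,y}$ for each round $t\in[R]$ and each $y\in\{0,\dots,m-1\}$. Let $H=(3R+4)L'n^2$ and $H'=2HL'n^2$. We assign the following symmetric weights.

| Pair | Weight $w$ |
|---|---|
| inside $X$, inside $Y_0$, or inside $Y_1$ | $0$ |
| $u_{t,y}$ and $a$, where $a\in X$ or $a$ is a candidate of an earlier round | $3t+\frac12+\psi_{t,y}(a)/(2n^2)$ |
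| $u_{t,y}$ and $\bar u_{t,y}$ | $3t+2$ |
| a point of $Y_b$ and a core point or candidate, except candidates $u_{\tau,y}$ for which bit $h$ of $y$ is not $b$ | $3R+3$ |
| a point of $Y_0$ and a point of $Y_1$ | $H'$ |
| all other pairs | $H$ |

The numbers $\psi_{t,y}(a)$ and the vector $\alpha$ will be chosen to meet three requirements. The first two are these.

* **(R1)** Each $\psi_{t,y}(a)$ is an affine function of $\mu$ whose coefficients do not depend on $\sigma$. It lies in $[-n^2,n^2]$ for $\mu\in[0,1]$.
* **(R2)** The vector $\alpha$ puts mass at least $1/L'$ on $D_{\max}$ or on $D_{\rm avg}$.

To obtain metrics, let $\mathcal X$ be the disjoint union of the instances, with $w=0$ between different instances. Each weight is affine in $\beta$. Let $w_j$ be its value at the $j$th vertex of $\Delta_L$. By (R1), $|w_j|\le H'+L$. For distinct points put
$$d_j=1+\eta w_j,\qquad 0<\eta\le\frac1{10(H'+L)}.$$
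These distances lie in $[0.9,1.1]$, so each $d_j$ is a metric. It does not depend on $\sigma$. At $\eta=0$ the points form a regular simplex, whose Gram matrix relative to a vertex is positive definite. Hence each $d_j$ is Euclidean for small enough $\eta$.

We have $d_\beta=1+\eta w$, and therefore $D_\alpha(A,B;d_\beta)=1+\eta\sum\lambda_{ab}w(a,b)$ with $\lambda$ as in Definition 1. We call this last sum the *score* of $(A,B)$. Algorithm 1 always merges a pair of least score.

**Lemma 4.** *Assume (R1) and (R2). The algorithm first forms $A_0=X$, $Y_0$ and $Y_1$. For $t=1,\dots,R$ it then forms $A_t=A_{t-1}\cup\{u_{t,x_t}\}$, where $y=x_t$ minimizes the score of $(A_{t-1},\{u_{t,y}\})$. The root of the final tree separates $A_R\cup Y_b$ from $Y_{1-b}$, where $b$ is bit $h$ of $x_\tau$.*

*Proof sketch.* The terms $3t$ make the rounds occur in order. Candidates of one round are far from each other, so only one joins the core. The rest join their partners, which keeps them out of later rounds. The winner of round $\tau$ keeps the core away from one pole. ∎

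**Reading the digits.** The score in round $t$ equals $3t+\frac12+\Psi_t(y)/(2n^2)$. Here $\Psi_t(y)$ is the value of $D_\alpha$ on $(A_{t-1},\{u_{t,y}\})$ when the numbers $\psi_{t,y}(a)$ are used in place of distances. Define
$$F_t(y)=\binom{y+1}2m^{-t}+y\sum_{r<t}x_rm^{-r}-y\theta.$$
The last requirement is the following.

* **(R3)** For all $t$ and $x_1,\dots,x_{t-1}$, we have $\Psi_t(y)=C+F_t(y)/Z$, where $C$ and $Z\in[1,L']$ do not depend on $y$.

**Lemma 5.** *Assume (R1)–(R3). Then $x_t=\theta[t]$ for all $t\le R_0$. In each of these rounds, the winner's score is below that of every other candidate by at least $m^{-R_0}/(4n^2L')$. In particular, the $M$ instances are controlled.*

**Lemma 6.** *Let $L+L'\ge3$ and $n\ge48$. For each list in Theorem 2, requirements (R1)–(R3) can be met with*
$$L-1+J=\Omega(L+L')\qquad\text{and}\qquad R\log_2m=\Omega(\Lambda).$$
*For every $L'$, the same holds with $\Lambda=\min\{L'\log n,n\}$ for some list of $L'$ 2-point-based merge functions.*

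By (2), Lemmas 5 and 6 give $\Omega((L+L')\Lambda)$ controlled instances. Lemma 3 then proves the lower bounds in Theorems 1 and 2.

## 4 Learning from Smoothed Instances

The instances above depend on very small differences between scores. In this section we measure how much easier learning becomes when the distances are noisy.

**Definition 3.** Let $\kappa\ge1$. A distribution is *$\kappa$-smooth* if all base distances lie in $[0,2]$ and each of them has conditional density at most $\kappa$, given $|S|$ and all the others. Here a base distance is indexed by a metric and an unordered pair of distinct list positions. An order-linear merge function is *positional* if its vector $\lambda$ depends only on the list positions in $A$ and $B$ and on the ordering of $A\times B$.

All merge functions in Theorem 2 are positional. The target clustering may depend on the distances in any way.

**Theorem 3.**

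*(a) For positional order-linear merge functions and any $\kappa$-smooth distribution, the guarantee of Theorem 1(a) holds with $\Lambda$ replaced by $\log(nL\kappa)$.*

*(b) Take a list from Theorem 2 with its value of $\Lambda$. Let $L+L'\ge3$, $n\ge48$, $\epsilon,\delta\le1/100$ and $\kappa\ge(nL)^{24}$. In the worst case over base metrics, the number of samples needed to succeed on all $\kappa$-smooth distributions is*
$$\Theta\left(\frac{(L+L')\min\{\Lambda,\log\kappa\}+\log(1/\delta)}{\epsilon^2}\right).$$

The key step is that the output is unlikely to change near any fixed parameter. Full proofs are in Appendix C.

**Lemma 7.** *In the setting of Theorem 3(a), fix $\zeta=(\alpha,\beta)$ and $r>0$. With probability at least $1-2n^7\kappa Lr$ over $S$, all parameters $\zeta'$ with $\|\zeta'-\zeta\|_1\le r$ give the same tree.*

*Proof sketch.* A change requires a near tie, either between two point distances or between the two best merges at some step. In the second case, some point distance has coefficient at least $1/n^2$ in the winning merge. Once the other distances are fixed, only a small set of its values can cause a near tie at that step. ∎

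## 5 Conclusion

We have determined, up to constants, how many instances are needed to learn a mixture of metrics and 2-point-based merge functions. In the worst case each parameter contributes $\min\{L'\log n,n\}$ to the bound. For smooth distributions and positional merge functions it contributes at most $\log(nL\kappa)$. Our hard metrics are high-dimensional, and our noise acts on distances. We leave open what happens for points in a fixed dimension, with or without noise on their coordinates.

## A Appendix for Learning Linkage Algorithms

We use two known results.

**Fact 1** (Warren's bound; Goldberg and Jerrum, 1995). If $P\ge q$ and $k\ge1$, then $P$ polynomials of degree at most $k$ in $q$ real variables realize at most $(8ekP/q)^q$ sign vectors in $\{-1,0,1\}^P$.

**Fact 2** (Li, Long, and Srinivasan, 2001). Let $\mathcal L$ be a class of $[0,1]$-valued functions. With $O((\operatorname{Pdim}(\mathcal L)+\log\frac1\delta)/\epsilon^2)$ i.i.d. samples, all empirical means are within $\epsilon$ of their expectations with probability at least $1-\delta$.

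*Proof of Lemma 1.* Let $q=L+L'$, and suppose that $N\ge q$ instances are shattered. Consider the linear functions $d_\beta(a,b)-d_\beta(a',b')$, where all four points lie in one instance. There are at most $Nn^4$ of them. By Fact 1, their signs divide the parameter space into at most $(8eNn^4/q)^q$ cells.

Each cell lies inside a single region of each instance. Fix a cell, and take the pairwise differences of the $K$ formulas of each instance. These are at most $NK^2$ polynomials of degree at most two. Their signs divide the cell into at most $(16eNK^2/q)^q$ pieces.

On a piece, every comparison made by Algorithm 1 has a fixed outcome, including ties. So all $N$ losses are constant there. With $x=N/q$, shattering therefore gives
$$2^x\le128e^2n^4K^2x^2.$$
Since $x^2\le5\cdot2^{x/2}$, we obtain $x\le2\log_2(640e^2n^4K^2)$. ∎

*Proof of Lemma 2.* Fix $S$ and a region. On the region, each $D_i(A,B;d_\beta)$ is given by a fixed vector $\lambda^i$. Hence
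$$D_\alpha(A,B;d_\beta)=\sum_{i,j}\alpha_i\beta_j\sum_{a,b}\lambda^i_{ab}\,d_j(a,b),$$
which has degree at most two. There are at most $3^n$ pairs of disjoint subsets $A,B$, which gives the first bound. For 2-point-based functions the polynomial is determined by $L'$ pairs of points, which gives the second.

For the third bound, choose $\min\{L',|A||B|\}$ pairs of $A\times B$ that are largest in the region's ordering. Let $A'\subseteq A$ and $B'\subseteq B$ be their sets of endpoints. Throughout the region, $D^{(i)}(A,B;d_\beta)=D^{(i)}(A',B';d_\beta)$ for all $i\le L'$. Each of $A'$ and $B'$ has at most $L'$ points, so each can be chosen in at most $(en/L')^{L'}$ ways. ∎

*Proof of the upper bounds in Theorems 1 and 2.* In each case Lemma 2 gives $\log K=O(\Lambda)$. We also have $\log n\le\Lambda$. For order statistics this holds because $x\log(en/x)$ is increasing on $[1,n]$. Now apply Lemma 1 and Fact 2. ∎

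## B Appendix for Matching Lower Bounds

### B.1 From Controlled Instances to Sample Complexity

We follow Assouad's method. We use Pinsker's inequality $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$ and the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$; see Tsybakov (2009, Chapter 2).

*Proof of Lemma 3.* Let $\gamma=48\epsilon\le\frac12$. For $\sigma\in\{0,1\}^M$, the distribution $\mathcal D_\sigma$ picks $v$ uniformly and labels $S_v$ as follows. The pole $Y_b$ gets label $b$. All of $X$ gets one label, equal to $\sigma_v$ with probability $(1+\gamma)/2$. All of $G$ gets one label, given by an independent fair coin.

Take any tree on $S_v$. Its only pruning into two clusters is the split at the root. Name the sides $0$ and $1$ so that at most half of $Y_0\cup Y_1$ is on the wrong side. Let $k\le2s$ be the number of points of $X\cup G$ on the wrong side. The opposite naming makes at least $2s$ errors on the poles. So the loss is at least $k/|S_v|$, with equality if the root separates $Y_0$ from $Y_1$.

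Let $f_v$ be the fraction of $X$ on side $1$. Averaging over the labels,
$$\mathbb E\,k=\frac{|G|}2+\frac{s(1-\gamma)}2+s\gamma\,|f_v-\sigma_v|.$$
Since the instances are controlled, some member of the family separates the poles and has $f_v=\sigma_v$ for every $v$. Also $|S_v|\le6s$. So the excess loss of any rule is at least
$$\frac\gamma6\,\mathrm{err}_\sigma=8\epsilon\,\mathrm{err}_\sigma,\qquad\text{where }\ \mathrm{err}_\sigma=\frac1M\sum_v|f_v-\sigma_v|.$$
The excess is thus above $\epsilon$ whenever $\mathrm{err}_\sigma>1/8$.

The KL divergence between coins of bias $(1\pm\gamma)/2$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Suppose that $N\le M/(6\gamma^2)$, and let $\sigma,\sigma'$ differ only at $v$. The two laws of the sample have divergence at most $3N\gamma^2/M\le\frac12$, so their total variation distance is at most $\frac12$. For the learner's output this gives
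$$\mathbb E_\sigma|f_v-\sigma_v|+\mathbb E_{\sigma'}|f_v-\sigma'_v|\ge\tfrac12.$$
Averaging over $v$ and $\sigma$, we find a $\sigma$ with $\mathbb E_\sigma\,\mathrm{err}_\sigma\ge1/4$. Since $\mathrm{err}_\sigma\le1$, it follows that $\Pr_\sigma[\mathrm{err}_\sigma>1/8]\ge1/7>\delta$. So success requires $N>M/(6\gamma^2)$.

Finally, consider the all-zero and all-one vectors. We have $\mathrm{err}_{\mathbf 0}+\mathrm{err}_{\mathbf 1}=1$, so every output has excess above $\epsilon$ for at least one of them. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-3N\gamma^2}$. Hence $N\ge\log(1/(4\delta))/(3\gamma^2)$. The two bounds together prove the lemma. ∎

### B.2 Tracing the Merges

*Proof of Lemma 4.* At the chosen parameters $\mu\in[0,1]$. So all weights are nonnegative, and those in the second row of the table lie in $[3t,3t+1]$. The score of a pair of clusters lies between the smallest and largest weights between them. By (R2), it is also at least the largest such weight divided by $L'n^2$.

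Call a pair of clusters *blocked* if some weight between them is at least $H$. A blocked pair has score at least $3R+4$.

*The start.* Weights inside $X$, $Y_0$ and $Y_1$ are zero, and all other weights in the instance are at least $3$. So these three clusters are completed before any other merge.

*The rounds.* We show by induction that round $t$ begins with the following clusters:

* $A_{t-1}$, $Y_0$ and $Y_1$;
* the candidates and partners of rounds $t,\dots,R$, as singletons;
* the *spent* clusters $\{\bar u_{r,x_r}\}$ and $\{u_{r,y},\bar u_{r,y}\}$, for $r<t$ and $y\ne x_r$.

This holds for $t=1$. A partner $\bar u$ has weight $H$ to every point except its candidate $u$. If $\bar u$ is in a spent cluster, then $\{u\}$ is no longer a cluster. Hence every pair involving a spent cluster is blocked.

The pairs $(A_{t-1},\{u_{t,y}\})$ have score at most $3t+1$. Weights below $3t+2$ occur only in the first row of the table, in the second row for rounds up to $t$, and in the third row for rounds before $t$. So every other unblocked pair has all its weights at least $3t+2$. The next merge therefore adds a best candidate $u_{t,x_t}$ to $A_{t-1}$.

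Now $\{\bar u_{t,x_t}\}$ is spent. Each pair $(A_t,\{u_{t,y}\})$ is blocked, because $w(u_{t,x_t},u_{t,y})=H$. The pairs $(\{u_{t,y}\},\{\bar u_{t,y}\})$ with $y\ne x_t$ have score $3t+2$, and all other pairs have score at least $3t+3$. So these $m-1$ merges come next, in some order, and each creates a spent cluster. This completes the induction.

*The end.* After round $R$, the pair $(A_R,Y_b)$ has score $3R+3$. The pair $(A_R,Y_{1-b})$ is blocked by $u_{\tau,x_\tau}$, and all remaining pairs are blocked too. So $A_R$ merges with $Y_b$.

From then on, the pair of clusters containing the two poles has score at least $H'/(L'n^2)=2H$. Every other pair has score at most $H$. The poles are therefore joined only by the last merge. ∎

Apart from the choice of each $x_t$, every comparison used in this proof has slack at least $1$. So the lemma remains true if every score is changed by less than $1/2$, with $x_t$ minimizing the changed score.

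*Proof of Lemma 5.* Let $t\le R_0$, and suppose that $x_r=\theta[r]$ for all $r<t$. The remainder $\rho=\theta-\sum_{r\le t}\theta[r]m^{-r}$ satisfies
$$\tfrac12m^{-R_0}\le\rho\le m^{-t}-\tfrac12m^{-R_0}.$$
For $1\le y\le m-1$,
$$F_t(y)-F_t(y-1)=(y-\theta[t])\,m^{-t}-\rho.$$
This is at most $-\frac12m^{-R_0}$ when $y\le\theta[t]$, and at least $\frac12m^{-R_0}$ when $y>\theta[t]$. So $\theta[t]$ is the unique minimizer of $F_t$, with a gap of at least $\frac12m^{-R_0}$.

By (R3), differences of scores are differences of $F_t$ divided by $2n^2Z\le2n^2L'$. Induction on $t$ gives the first two claims. By Lemma 4, the core ends on the side of $Y_b$, where $b$ is bit $h$ of $\theta[\tau]$. That bit is $\sigma_v$. ∎

### B.3 Choosing the Weights

*Proof of Lemma 6.* Put $\nu_t(y)=\binom{y+1}2m^{-t}-y\mu$. Then $|\nu_t(y)|\le m-1$ for $\mu\in[0,1]$, and
$$F_t(y)=\nu_t(y)+\sum_{r<t}yx_rm^{-r}-\sum_{j=1}^J\theta'_j\,y\chi_j. \tag{3}$$
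We give three constructions. In each, $\psi$ depends on the parameters only through $\nu_t$, and does so affinely. In each, $\alpha$ is a vector with entries in $[0,1]$ divided by its sum $Z$. The first entry is $1$ and belongs to $D_{\max}$ or $D_{\rm avg}$. This gives $1\le Z\le L'$ and (R2). It remains to check the bound on $|\psi|$, the identity in (R3), and the sizes.

**Order statistics.** Suppose first that $L'\le n/24$, so that $s\ge4L'$. Let $R=\lceil L'/2\rceil$ and $J=\lfloor L'/2\rfloor$. Let $m$ be the largest power of two with $2mR\le s$. Set
$$\alpha\propto(\underbrace{1,\dots,1}_{R},\theta'_1,\dots,\theta'_J).$$
Name distinct points $c_1,\dots,c_{L'}$ of $X$. For round $t$, assign *ranks* as follows:

* $c_1$ has rank $1$;
* every candidate of a round $r<t$ has rank $r+1$;
* $c_i$ has rank $i$ for $t<i\le L'$;
* all other points of $X$ have rank $L'$.

For a point $a$ of rank $i$, define
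$$\psi_{t,y}(a)=-3mi+\begin{cases}\nu_t(y)&\text{if }i=1,\\ yxm^{-r}&\text{if }a=u_{r,x},\\ -y\chi_j&\text{if }i=R+j\text{ with }j\in[J],\\ 0&\text{otherwise.}\end{cases}$$
The cases are disjoint, since candidates have ranks in $\{2,\dots,R\}$. The second term has absolute value below $m$. So $\psi$ strictly decreases with rank, and $|\psi|\le4mL'\le8mR\le4s\le n^2$.

The cluster $A_{t-1}$ contains exactly one point of each rank below $L'$. It contains at least one point of rank $L'$, and all such points have the same value of $\psi$. Hence $D^{(i)}$ returns the value for rank $i$. Summing with the coefficients $Z\alpha_i$ gives (3), plus a term that does not depend on $y$. This proves (R3).

The number of slots is $L-1+\lfloor L'/2\rfloor\ge(L+L'-2)/2\ge(L+L')/6$. We have $m\ge2$ and $m>s/(4R)\ge n/(28L')$. So $R\log_2m=\Omega(L'\log(en/L'))$.

If $n/24<L'\le n$, apply the construction to the first $\lfloor n/24\rfloor\ge2$ merge functions and give the others mass zero. This yields $\Omega(L+n)$ slots and $R\log_2m=\Omega(n)$, which suffices because $\Lambda\le n$.

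The case $L'=1$ is the list $(D_{\max})$. When $L'=2$, the value for rank $2$ is also the smallest value. So the same construction works for $(D_{\max},D_{\min})$.

**Average linkage.** Let $m=2$, $R=\lfloor s/4\rfloor$ and $J=L'-1$. For the list $(D_{\rm avg},D_{\max})$, take $\alpha\propto(1,\theta'_1)$. For the list $(D_{\rm avg})$, take $\alpha=(1)$ and put $\chi_1=0$.

Name distinct points $c_1,c_2\in X$, and let $k=s+t-1$, which is the size of $A_{t-1}$. Define
$$\psi_{t,y}(c_1)=3k-y\chi_1,\qquad\psi_{t,y}(c_2)=k\nu_t(y)+y\chi_1,\qquad\psi_{t,y}(u_{r,x})=kyx2^{-r},$$
and let $\psi_{t,y}=0$ on the rest of $X$. Then $|\psi|\le3k\le n^2$.

All values except that of $c_1$ are at most $k+1<3k-1$. So the maximum over $A_{t-1}$ is $3k-y\chi_1$. The average over $A_{t-1}$ is $3+\nu_t(y)+\sum_{r<t}yx_r2^{-r}$. Comparing with (3) proves (R3). There are $L+L'-2\ge(L+L')/3$ slots, and $R=\Omega(n)$.

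**General 2-point-based merge functions.** Order statistics already cover $L'\le2$, so let $L'\ge3$. Put
$$m=2,\quad g=\lfloor\log_2s\rfloor-1,\quad Q=\lceil L'/2\rceil-1,\quad J=\lfloor L'/2\rfloor,\quad R=\min\{Qg,\lfloor s/4\rfloor\}.$$
Since $2^g+2\le s$, we can name distinct points $c,c',p_0,\dots,p_{2^g-1}$ of $X$. Define
$$\psi_{t,y}(c)=3+\nu_t(y),\qquad\psi_{t,y}(c')=-y,\qquad\psi_{t,y}(p_k)=yk2^{-g},$$
and let $\psi_{t,y}=0$ on all other points. Then $|\psi|\le4$, and the maximum is attained at $c$.

The $L'$ merge functions are $D_{\max},E_1,\dots,E_Q,E'_1,\dots,E'_J$. Call a pair of clusters *special* if it lies in some $S_v$ and has the form
$$A=X\cup\{u_{1,x_1},\dots,u_{t-1,x_{t-1}}\},\qquad B=\{u_{t,y}\}.$$
The pair determines $v$, $t$ and $x_1,\dots,x_{t-1}$. Taking $x_r=0$ for $r\ge t$, put
$$k_i=\sum_{r=1}^gx_{(i-1)g+r}\,2^{g-r}\in\{0,\dots,2^g-1\}.$$
On a special pair, $E_i$ returns $d(p_{k_i},u_{t,y})$. The function $E'_j$ returns $d(c',u_{t,y})$ if $\chi_j=1$ for this instance, and $d(p_0,u_{t,y})$ otherwise. On all other pairs, these functions agree with $D_{\max}$. They are 2-point-based and do not depend on $\sigma$. Take
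$$\alpha\propto\bigl(1;\ 1,2^{-g},\dots,2^{-(Q-1)g};\ \theta'_1,\dots,\theta'_J\bigr).$$
Then
$$Z\,\Psi_t(y)=3+\nu_t(y)+y\sum_{i=1}^Qk_i2^{-ig}-\sum_{j=1}^J\theta'_j\,y\chi_j.$$
Since $t\le Qg$, we have $\sum_ik_i2^{-ig}=\sum_{r<t}x_r2^{-r}$. So the right side is $3+F_t(y)$, which proves (R3).

As before, there are at least $(L+L')/6$ slots. Finally, $Q\ge L'/4$ and $g=\Omega(\log n)$, so $R=\Omega(\min\{L'\log n,n\})$. ∎

## C Appendix for Learning from Smoothed Instances

*Proof of Lemma 7.* Condition on $|S|$. For each unordered pair $e$ of positions, let $W_e$ be its distance under $d_\beta$. Some $\beta_j$ is at least $1/L$. So, given all $W_{e'}$ with $e'\ne e$, the variable $W_e$ has density at most $\kappa L$. Consider two events.

* $\mathcal E_1$: we have $|W_e-W_{e'}|\le2r$ for some $e\ne e'$.
* $\mathcal E_2$: at some step of the run with parameter $\zeta$, the merge distance of another pair is within $2r$ of that of the merged pair.

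Suppose that neither occurs, and let $\zeta'=(\alpha',\beta')$ satisfy $\|\zeta'-\zeta\|_1\le r$. The base distances lie in $[0,2]$, and the entries of $\beta'-\beta$ sum to zero. So each $W_e$ changes by at most $\|\beta'-\beta\|_1\le r$, and the ordering of point pairs is unchanged. Each $D_i$ therefore uses the same vector $\lambda$ as before. Hence each merge distance changes by at most $\|\beta'-\beta\|_1+\|\alpha'-\alpha\|_1\le r$. By induction on the steps, the two runs make the same merges.

A union bound gives $\Pr[\mathcal E_1]\le(n^4/8)\cdot4r\kappa L$.

Now suppose that $\mathcal E_1$ does not occur and that $\mathcal E_2$ occurs at step $t\le|S|-2$, where the merged pair is $(A,B)$. The merge distance of this pair is a convex combination of at most $n^2$ distances. So some $e=\{a,b\}$ with $a\in A$ and $b\in B$ has coefficient at least $1/n^2$. We bound the probability that this happens for a fixed $e$ and $t$.

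Following Sharma (2026), consider the modified run that never merges the cluster of $a$ with the cluster of $b$, and always takes the best other pair. The merge functions are positional, and $e$ crosses none of the pairs this run compares. So the modified run is determined by the distances $W_{e'}$ with $e'\ne e$. Condition on these. They determine the clusters $\tilde A\ni a$ and $\tilde B\ni b$ just before step $t$ of the modified run. They also determine the least merge distance $z$ among the other pairs at that moment.

On the event in question, the true run keeps $a$ and $b$ apart until step $t$, so the two runs agree before that step. Thus $(A,B)=(\tilde A,\tilde B)$, and the merge distance of this pair lies in $[z-2r,z]$.

The other distances cut the real line into at most $n^2$ open intervals, and outside $\mathcal E_1$ the value $W_e$ lies in one of them. On each interval, the merge distance of $(\tilde A,\tilde B)$ is affine in $W_e$, with slope equal to the coefficient of $e$. If that slope is at least $1/n^2$, the values of $W_e$ mapped into $[z-2r,z]$ have measure at most $2rn^2$. So the probability for fixed $e$ and $t$ is at most $2rn^4\kappa L$.

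There are at most $n^3/2$ choices of $(e,t)$. Therefore
$$\Pr[\mathcal E_1\cup\mathcal E_2]\le(n^4/2+n^7)\kappa Lr\le2n^7\kappa Lr.\qquad∎$$

We need one more known result. A *bracket* of size $u$ is the set of functions lying between two functions $f^-\le f^+$ with $\mathbb E(f^+-f^-)^2\le u^2$. Let $B(u)$ be the least number of such brackets that cover a class $\mathcal L$.

**Fact 3** (van der Vaart and Wellner, 1996, Theorem 2.14.2). For a class of $[0,1]$-valued functions and $N$ i.i.d. samples, the expected supremum of the absolute difference between empirical and true means is
$$O\left(N^{-1/2}\int_0^1\sqrt{1+\log B(u)}\,du\right).$$

*Proof of Theorem 3(a).* Let $\Gamma=2n^7\kappa L$, $u\in(0,1]$ and $r=u^2/\Gamma$. The parameter space lies in an $\ell_1$ ball of radius $2$ in $\mathbb R^{L+L'}$. By comparing volumes, it is covered by at most $(1+4/r)^{L+L'}$ balls of radius $r$ centered at valid parameters.

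For each ball, take the pointwise minimum and maximum of the loss over the parameters in it. By Lemma 7, these differ with probability at most $u^2$, so they form a bracket of size $u$. Hence $\log B(u)\le(L+L')\log(5\Gamma/u^2)$.

By Fact 3, the left side of (1) has expectation $O(\sqrt{(L+L')\log\Gamma/N})$. Changing one sample changes it by at most $1/N$. By McDiarmid's inequality, it exceeds its expectation by more than $\sqrt{\log(1/\delta)/(2N)}$ with probability at most $\delta$. Since $\log\Gamma=O(\log(nL\kappa))$, the claim follows. ∎

*Proof of Theorem 3(b).* The upper bound follows from part (a) and Theorem 2, because $\log(nL\kappa)=O(\log\kappa)$.

For the lower bound, use the construction of Lemma 6 with
$$\eta=\frac1{10(H'+L)},\qquad R_0=\min\{R,\lfloor\log_m\sqrt\kappa\rfloor\}.$$
Since $m\le n\le\sqrt\kappa$, we have $R_0\ge1$ and $R_0\log_2m=\Omega(\min\{\Lambda,\log\kappa\})$. By (2), $M=\Omega((L+L')\min\{\Lambda,\log\kappa\})$.

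Whenever $S_v$ is drawn, add independent noise, uniform on $[0,1/\kappa]$, to each of its base distances. Formally, $\mathcal X$ is now the disjoint union of all such perturbed copies, at distance $1$ from one another. All distances between distinct points lie in $[0.9,1.2]$, so these are still fixed metrics on $\mathcal X$. Every mixture over $v$ of the resulting distributions is $\kappa$-smooth.

The merge functions of Theorem 2 are order statistics or averages. So the noise changes each merge distance by at most $1/\kappa$, and each score by at most $\xi=1/(\eta\kappa)$. Since $L'\le n$ and $3R+4\le n$, we have $H'\le2n^7$ and $1/\eta\le30n^7L$. Using $m^{R_0}\le\sqrt\kappa$ and $\sqrt\kappa\ge n^{12}L$, we get
$$2\xi\le\frac{60n^7L}{\kappa}\le\frac{60}{n^5}\,m^{-R_0}<\frac{m^{-R_0}}{4n^2L'}.$$
Thus $\xi<1/2$, and $2\xi$ is below the gap in Lemma 5. By the remark after the proof of Lemma 4, the algorithm still reads the first $R_0$ digits correctly and sends the core to the pole $Y_{\sigma_v}$, whatever the noise.

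The proof of Lemma 3 now applies with $f_v$ averaged over the noise. The bound on the excess loss is unchanged, because $|f-\sigma_v|$ is affine in $f\in[0,1]$. The divergences are unchanged, because the noise is independent of the labels and its law does not depend on $\sigma$. This gives the lower bound $\Omega((M+\log\frac1\delta)/\epsilon^2)$. ∎
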